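# Semi-uniform Input-to-state Stabilization of Infinite-dimensional Linear Systems: Continuous versus Uniformly Continuous Feedback

Claude

*Autonomous unpublished manuscript*

**Abstract.** Suppose that a linear system is strongly, semi-uniformly, or polynomially stabilizable by bounded linear feedback. We ask whether it can be made input-to-state stable (ISS), in the corresponding sense, with respect to bounded actuator disturbances. For finite-rank input operators on Banach spaces, we show that continuous nonlinear feedback always achieves this, with an arbitrarily small gain and no smoothness condition on the input operator. The controller has finitely many internal states, and in the polynomial case it can be chosen static, with no loss in the decay exponent. For compact input operators on reflexive spaces, we prove that a uniformly continuous controller, even with memory, tolerates small disturbances only if the linear closed loop is ISS already. The same limitation holds for bounded, possibly discontinuous, controllers once small measurement errors are present.

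## 1 Introduction

Let $X$ and $U$ be Banach spaces. We study the control system

$$\dot x(t)=Ax(t)+B\big(u(t)+d(t)\big),\quad t\ge0;\qquad x(0)=x_0\in X, \tag{1.1}$$

where $A$ generates a $C_0$-semigroup $(T(t))_{t\ge0}$ on $X$, $B\in\mathcal L(U,X)$, $u$ is the control, and $d\in L^\infty(\mathbb R_+,U)$ is an unknown disturbance. For $K\in\mathcal L(X,U)$, let $(T_K(t))_{t\geq 0}$ be the semigroup generated by $A_K:=A+BK$. Our concern is with systems for which some $T_K$ is stable, though possibly not exponentially stable. This is the usual situation for a vibrating structure with finitely many distributed actuators, because compact feedback cannot stabilize an infinite-dimensional conservative system exponentially [6].

Input-to-state stability (ISS) originated in a theorem on feedback design. Sontag [18] proved that a control-affine ordinary differential equation that is globally stabilizable by smooth feedback can also be made ISS with respect to actuator disturbances by smooth feedback. For the infinite-dimensional theory, see [10]. Two versions of ISS allow non-uniform decay: strong ISS, due to Mironchenko and Wirth [11], and semi-uniform ISS together with its subclass polynomial ISS, due to Wakaiki [20].

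Under linear feedback, these properties require $B$ to be infinite-time $L^\infty$-admissible for $T_K$ [13, 20]. If $T_K$ is polynomially stable with parameter $\alpha$, then it suffices that $\operatorname{ran}(B)\subset D((-A_K)^\beta)$ for some $\beta>\alpha$, whereas $\beta<\alpha$ is not enough in general [20, Section 4]. This restriction led Wakaiki to the weaker notion of polynomial integral ISS, a variant of which has since been established for Timoshenko equations [8]. Semi-uniform ISS under saturation has been obtained in [9], assuming that the unsaturated loop is exponentially stable, and polynomial decay under nonlinear damping is studied in [16]. These works leave open whether a better feedback can remove the restriction, that is, whether Sontag's theorem holds for non-uniform stability.

We show that the answer depends on the regularity of the feedback.

- **Continuous feedback suffices.** Let $B$ have finite rank $m$. If some $T_K$ is strongly, semi-uniformly, or polynomially stable, then a continuous controller with $m$ internal states achieves ISS in the corresponding sense (Theorem 3.6). In the polynomial case with parameter $\alpha$, no internal state is needed. For every $\varepsilon>0$, a continuous static feedback yields
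$$\|x(t)\|\le M_\varepsilon\frac{\|x_0\|_A^{1/2}+\|x_0\|_A^2}{(1+t)^{1/\alpha}}+\varepsilon\|d\|_\infty \tag{1.2}$$
for all $x_0\in D(A)$, all bounded $d$, and all $t\geq0$ (Theorem 3.8).

- **Uniformly continuous feedback succeeds only when linear feedback does.** Let $X$ be reflexive, $B$ compact, and $T_K$ strongly stable. A causal, uniformly continuous controller that keeps the state bounded under all small disturbances exists if and only if $B$ is infinite-time $L^\infty$-admissible for $T_K$. With small measurement errors, the same criterion applies to all bounded controllers whose noise-free solutions exist globally (Theorem 4.3).

In particular, consider an infinite-dimensional conservative system with compact resolvent and finitely many inputs, in which every mode is actuated. It can be made semi-uniformly ISS by a continuous static feedback, but not by any feedback that is Lipschitz near the origin (Corollary 4.5). Thus Sontag's theorem fails here for smooth feedback and holds for continuous feedback.

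Our feedback builds on sliding mode control, which was extended to infinite-dimensional systems in [14]. The closest earlier design is that of Balogoun, Marx, and Plestan [1]. They allow an unbounded input operator with scalar input, and take an eigenvector of the adjoint closed-loop generator as the sliding variable. They obtain asymptotic stability when a bound on the disturbance, or on its derivative, is known. We also use boundary layers [4], fixed-time reaching laws [17], and the filter of integral sliding mode control [19]. Our contribution to the design is to schedule the width of the boundary layer by the remaining decay time of the state, and to construct static sliding variables from polynomial stability alone.

The known obstructions in [6, 12] concern stabilization without disturbances, and the obstruction in [5] concerns measurement errors for a nonlinear ordinary differential equation. Our necessity result is proved by a gliding hump argument. We are not aware of an earlier characterization of this kind.

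Section 2 collects the background. Section 3 constructs the continuous feedback. Section 4 characterizes what uniformly continuous controllers can achieve and gives examples.

**Notation.** All spaces are real, and spectral notions refer to complexifications. A complex system may be regarded as a real one. We write $\mathbb R_+:=[0,\infty)$, $\mathbb N_0:=\{0,1,\dots\}$, $R(\lambda,A):=(\lambda I-A)^{-1}$, and $\|x\|_A:=\|x\|+\|Ax\|$. The value of $c\in X^*$ at $x$ is $cx$. For $c\in D(A^*)$, the symbol $cA$ denotes the bounded functional $A^*c$. We set $\|y\|_{[0,t]}:=\sup_{0\le s\le t}\|y(s)\|$ and
$$\chi(r):=r^{1/2}+r^2,\qquad r\geq0.$$
Note that $\chi(r)\ge r$. The usual classes of comparison functions are denoted by $\mathcal K_\infty$, $\mathcal L$, and $\mathcal{KL}$.

## 2 Basic facts on stability and admissibility

We begin with the stability notions for semigroups.

**Definition 2.1.** A bounded $C_0$-semigroup $T$ with generator $A$ is

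1. *strongly stable* if $T(t)x\to0$ as $t\to\infty$ for all $x\in X$;
2. *semi-uniformly stable* if $\|T(t)R(1,A)\|\to0$;
3. *polynomially stable with parameter $\alpha>0$* if $\|T(t)R(1,A)\|=O(t^{-1/\alpha})$.

Each property implies the preceding one. The next result is Theorem 1.1 of [2].

**Theorem 2.2.** *A bounded $C_0$-semigroup with generator $A$ is semi-uniformly stable if and only if $\sigma(A)\cap i\mathbb R=\emptyset$.*

Solutions are understood in the mild sense. Thus the solution of $\dot x=Ax+Bv$ is
$$x(t)=T(t)x_0+\Phi_tv,\qquad \Phi_tv:=\int_0^tT(t-s)Bv(s)\,\mathrm ds .$$
The same function solves $\dot x=A_Kx+B(v-Kx)$, and the graph norms of $A$ and $A_K$ are equivalent.

For $k:X\to U$, let $\Sigma(k)$ be the system (1.1) with $u=k(x)$. It is *forward complete* if it has a unique solution $\phi(\cdot,x_0,d)$ on $\mathbb R_+$ for all $x_0\in X$ and $d\in L^\infty(\mathbb R_+,U)$.

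**Definition 2.3** ([11, 20]). Let $\Sigma(k)$ be forward complete. The estimates below are required for all bounded $d$ and all $t\ge0$, with some $\gamma,\mu\in\mathcal K_\infty$. The system is

1. *uniformly globally stable (UGS)* if $\|\phi(t,x_0,d)\|\le\gamma(\|x_0\|)+\mu(\|d\|_\infty)$ for all $x_0\in X$;
2. *strongly ISS* if $\|\phi(t,x_0,d)\|\le\kappa(x_0,t)+\mu(\|d\|_\infty)$ for all $x_0\in X$, where $\kappa(x_0,t)\le\gamma(\|x_0\|)$ and $\kappa(x_0,\cdot)\in\mathcal L$ for $x_0\ne0$;
3. *semi-uniformly ISS* if it is UGS and there is $\kappa\in\mathcal{KL}$ with $\|\phi(t,x_0,d)\|\le\kappa(\|x_0\|_A,t)+\mu(\|d\|_\infty)$ for all $x_0\in D(A)$;
4. *polynomially ISS with parameter $\alpha$* if 3 holds with $\kappa(r,t)=O(t^{-1/\alpha})$ for each $r>0$.

The operator $B$ is *infinite-time $L^\infty$-admissible* for $T$ if $\sup_{t\geq0}\|\Phi_t\|_{L^\infty\to X}<\infty$. The linear loop $\Sigma(K)$ is strongly, semi-uniformly, or polynomially ISS exactly when $T_K$ has the corresponding stability property and $B$ is infinite-time $L^\infty$-admissible for $T_K$; see [13, 20].

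If $T$ is semi-uniformly stable, then $\int_0^te^{-i\omega s}T(s)Bv\,\mathrm ds\to R(i\omega,A)Bv$ as $t\to\infty$. In this case, infinite-time $L^\infty$-admissibility implies
$$\sup_{\omega\in\mathbb R}\|R(i\omega,A)B\|<\infty. \tag{2.1}$$

Since our feedback laws need not be Lipschitz, we obtain solutions by compactness.

**Lemma 2.4.** *Let $B$ be compact.*

1. *For all $t,H\geq0$, the set $\{\Phi_tv:\|v\|_\infty\le H\}$ is relatively compact in $X$.*
2. *Let $0\le t'<t''$, and let $F:[t',t'']\times C([0,t''],X)\to U$ be bounded, measurable in the first variable, and continuous in the second. Then every $x\in C([0,t'],X)$ has a continuous extension to $[0,t'']$ such that*
$$x(t)=T(t-t')x(t')+\int_{t'}^tT(t-s)BF(s,x)\,\mathrm ds\qquad\forall t\in[t',t''].$$

*Proof.* The set $\{T(s)Bw:0\le s\le t,\ \|w\|\le H\}$ is relatively compact, and $\Phi_tv$ lies in $t$ times its closed convex hull. This proves 1.

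Since $s\mapsto T(s)B$ is norm continuous, the functions $t\mapsto\Phi_tv$ with $\|v\|_\infty\le H$ are equicontinuous on compact intervals. By the Arzelà–Ascoli theorem, the integral equation in 2 defines a map with relatively compact range on the closed convex set of continuous extensions of $x$. This map is continuous by dominated convergence, so Schauder's theorem gives a fixed point. ∎

We also need Gelfand's weighted form of the Paley–Wiener theorem; see [7, Chapter 4].

**Theorem 2.5.** *Let $\nu\ge0$ and $(1+t)^\nu p\in L^1(\mathbb R_+)$. Suppose that the Laplace transform of $p$ satisfies $1+\hat p(\lambda)\ne0$ whenever $\operatorname{Re}\lambda\ge0$. Then there is a function $r$ with $(1+t)^\nu r\in L^1(\mathbb R_+)$ such that, for every $y_0\in L^1_{\rm loc}(\mathbb R_+)$, the unique locally integrable solution of $y+p*y=y_0$ is $y=y_0-r*y_0$.*

## 3 Input-to-state stabilization by continuous feedback

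Throughout this section, $B$ has finite rank $m\ge1$. First, we design the feedback under the assumption that sliding variables exist. Next, we show that a filter of order $m$ always provides such variables. Finally, we remove the filter for polynomially stabilizable systems.

### 3.1 Feedback law

**Assumption 3.1.** There exist $K\in\mathcal L(X,U)$, a basis $b_1,\dots,b_m$ of $\operatorname{ran}(B)$, and $c_1,\dots,c_m\in X^*$ such that $T_K$ is strongly stable and
$$c_ib_l=\delta_{il},\qquad c_iT_K(t)=e^{-t}c_i\qquad\forall i,l\in\{1,\dots,m\},\ \forall t\ge0 .$$

In the construction and in the proofs of Subsections 3.1 and 3.2, we make three normalizations. We replace $A$ by $A_K$, so that $K=0$; the term $Kx$ is added to the feedback at the end. We pass to the equivalent norm $\sup_{t\geq0}\|T(t)x\|$, so that $T$ is contractive. We rescale $b_i$ and $c_i$ so that $\|c_i\|=1$. Set $\beta:=\sum_i\|b_i\|\ge1$.

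Fix $L\ge3$. For $j\in\mathbb N_0$, choose $b_{i,j}\in D(A)$ and then numbers $1\le\gamma_0\le\gamma_1\le\cdots$ such that
$$\|b_i-b_{i,j}\|\le\frac{2^{-j}}{mL},\qquad\frac{\|b_{i,j}\|_A}{\gamma_j}\le\frac{2^{-j}}{mL}\qquad(i=1,\dots,m). \tag{3.1}$$
Take $q_i\in U$ with $Bq_i=b_i$, and define
$$f(s,x):=\operatorname{sgn}(s)\Big(L\chi(|s|)+\sup_{j\in\mathbb N_0}\min\big\{\gamma_j|s|,\ L\|T(j)x\|\big\}\Big),\qquad k(x):=-\sum_{i=1}^mf(c_ix,x)\,q_i. \tag{3.2}$$
The idea is that the gain $\gamma_j$ acts against a disturbance of size $\delta$ whenever the free orbit of $x$ needs at least time $j$ to fall below $\delta/L$. The feedback does not need to know $\delta$.

The function $f$ is odd and nondecreasing in $s$, and
$$|f(s,x)-f(s,y)|\le L\|x-y\|,\qquad|f(c_ix,x)|\le2L\chi(\|x\|). \tag{3.3}$$
Restricting the supremum in (3.2) to $j\le J$ changes it by at most $L\|T(J)x\|$, which tends to zero as $J\to\infty$. Hence $f(\cdot,x)$ is continuous. By (3.3), $f$ and $k$ are continuous.

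Along a solution $x$ of $\Sigma(k)$, put $s_i:=c_ix$ and $d_i:=c_iBd$. Assumption 3.1 gives
$$\dot x=Ax+\sum_{i=1}^mv_ib_i,\qquad\dot s_i=-s_i+v_i,\qquad v_i:=d_i-f(s_i,x). \tag{3.4}$$

We will use the following scalar estimate several times. Let $w$ be absolutely continuous with $\dot w=-w-p+q$, where $p,q$ are integrable, $pw\ge0$, and $p=0$ wherever $w=0$. Then $\frac{\mathrm d}{\mathrm dt}|w|\le-|p|+|q|$ almost everywhere, and therefore
$$\int_{t'}^{t''}|q-p|\,\mathrm dt\le|w(t')|+2\int_{t'}^{t''}|q|\,\mathrm dt. \tag{3.5}$$

**Lemma 3.2.** *The system $\Sigma(k)$ is forward complete. Two solutions $x,\tilde x$ with disturbances $d,\tilde d$ satisfy*
$$\|x(t)-\tilde x(t)\|\le2\beta e^{2\beta Lt}\big(\|x(0)-\tilde x(0)\|+t\|B\|\,\|d-\tilde d\|_\infty\big). \tag{3.6}$$
*If $d=0$, then $s_i(t)=0$ and $x(t)=T(t-\tau)x(\tau)$ for all $i$ and all $t\ge\tau:=3/L$.*

*Proof.* Apply (3.5) to $w=s_i-\tilde s_i$ with
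$$p=f(s_i,x)-f(\tilde s_i,x),\qquad q=d_i-\tilde d_i-f(\tilde s_i,x)+f(\tilde s_i,\tilde x).$$
By (3.3),
$$\int_0^t|v_i-\tilde v_i|\,\mathrm d\sigma\le\|x(0)-\tilde x(0)\|+2t\|B\|\,\|d-\tilde d\|_\infty+2L\int_0^t\|x-\tilde x\|\,\mathrm d\sigma .$$
The variation of constants formula and Gronwall's inequality now give (3.6) on every common interval of existence. This proves uniqueness. With $\tilde x=0$ and $\tilde d=0$, it also gives an a priori bound on each compact interval. For existence on such an interval, cut off $k$ continuously outside a ball larger than this bound and apply Lemma 2.4.

If $d=0$, then $\frac{\mathrm d}{\mathrm dt}|s_i|\le-L\chi(|s_i|)$. Since $\int_0^\infty\mathrm dr/\chi(r)\le3$, we have $s_i(t)=0$, and hence $k(x(t))=0$, for $t\ge3/L$. ∎

### 3.2 Estimates of the closed-loop solutions

Let $x=\phi(\cdot,x_0,d)$ with $\|d\|_\infty>0$, and set
$$\delta:=\|B\|\,\|d\|_\infty,\qquad a:=\frac\delta L,\qquad M_0:=2\beta e^{6\beta},\qquad M_1:=3\beta M_0+13 .$$
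The constants $M_0$ and $M_1$ do not depend on $L$.

For $t\geq\tau$, compare $x$ on $[t-\tau,t]$ with the undisturbed solution starting from $x(t-\tau)$. Lemma 3.2 gives
$$|s_i(t)|\le3M_0a\qquad\forall t\ge\tau. \tag{3.7}$$
The key point is that $x$ stays within $M_1a$ of a free orbit, however slowly that orbit decays.

**Lemma 3.3.** *Let $\tau\le t_0\le t_1$ and $y(t):=T(t-t_0)x(t_0)$. If $\|y(t_1)\|\ge(M_1+1)a$, then*
$$\|x(t)-y(t)\|\le M_1a\qquad\forall t\in[t_0,t_1].$$

*Proof.* Fix $t\in(t_0,t_1]$ and suppose that $\|x-y\|\le M_1a$ on $[t_0,t]$. By continuity, it is enough to deduce $\|x(t)-y(t)\|\le(M_1-1)a$.

The sets $I_j:=(t_1-j-1,t_1-j]\cap[t_0,t]$, $j\in\mathbb N_0$, partition $[t_0,t]$. For $\sigma\in I_j$, contractivity gives
$$\|T(j)x(\sigma)\|\ge\|y(\sigma+j)\|-M_1a\ge\|y(t_1)\|-M_1a\ge a .$$
Fix $i$. It follows from (3.2) that
$$|f(s_i(\sigma),x(\sigma))|\ge\min\{\gamma_j|s_i(\sigma)|,\delta\}\qquad\forall\sigma\in I_j .$$
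Define $\theta(\sigma):=\delta/\gamma_j$ on $I_j$. This function is nondecreasing in $\sigma$. Almost everywhere on $\{|s_i|>\theta\}$, we have $|f(s_i,x)|\ge\delta\ge|d_i|$, so that $v_is_i\le0$ and $\frac{\mathrm d}{\mathrm d\sigma}|s_i|\le0$. Consequently, once the inequality $|s_i|\le\theta$ holds, it persists up to time $t$. Thus there is $t_*\in[t_0,t]$ such that $|s_i|>\theta$ on $[t_0,t_*)$ and $|s_i|\le\theta$ on $(t_*,t]$.

On $[t_0,t_*)$, we use (3.5) with $p=-v_i$ and $q=0$. Together with (3.7), this yields
$$\int_{t_0}^{t_*}|v_i|\,\mathrm d\sigma\le3M_0a. \tag{3.8}$$

Next, suppose that $I_j\cap(t_*,t]$ is nonempty, and let $[t',t'']$ be its closure. On this interval $|s_i|\le\delta/\gamma_j$, and $t''-t'\le1$. Using (3.5) with $p=f(s_i,x)$ and $q=d_i$, we obtain $\int_{t'}^{t''}|v_i|\,\mathrm d\sigma\le3\delta$. Since $v_i=\dot s_i+s_i$, integration by parts gives
$$\int_{t'}^{t''}T(t-\sigma)b_{i,j}v_i(\sigma)\,\mathrm d\sigma=\Big[T(t-\sigma)b_{i,j}s_i(\sigma)\Big]_{t'}^{t''}+\int_{t'}^{t''}T(t-\sigma)(A+I)b_{i,j}s_i(\sigma)\,\mathrm d\sigma .$$
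The norm of the right-hand side is at most $3\delta\|b_{i,j}\|_A/\gamma_j$. By (3.1),
$$\left\|\int_{t'}^{t''}T(t-\sigma)b_iv_i(\sigma)\,\mathrm d\sigma\right\|\le3\delta\|b_i-b_{i,j}\|+\frac{3\delta\|b_{i,j}\|_A}{\gamma_j}\le\frac{6a}{2^jm}. \tag{3.9}$$

Summing the contributions (3.8) and (3.9) over $i$ and $j$, we conclude that
$$\|x(t)-y(t)\|\le3\beta M_0a+12a=(M_1-1)a.\qquad∎$$

**Lemma 3.4.** *For all $t\ge0$,*
$$\|\phi(t,x_0,d)-\phi(t,x_0,0)\|\le(3M_0+4M_1+3)a .$$

*Proof.* We first show that for $t_0\ge\tau$,
$$\|x(t_0)\|\le(2M_1+1)a\quad\Rightarrow\quad\|x(t)\|\le(3M_1+2)a\quad\forall t\ge t_0. \tag{3.10}$$
If this fails, then there are $t_0<t'<t''$ such that $\|x(t')\|=(2M_1+2)a$, $\|x\|\ge(2M_1+2)a$ on $[t',t'']$, and $\|x(t'')\|>(3M_1+2)a$. By strong stability, there is $t_1>t'$ with $\|T(t_1-t')x(t')\|=(M_1+1)a$. Lemma 3.3 gives $\|x\|\le(3M_1+2)a$ on $[t',t_1]$, so that $t_1<t''$. It also gives $\|x(t_1)\|\le(2M_1+1)a$, which is a contradiction.

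Now let $y(t):=T(t-\tau)x(\tau)$, and let $t_1\ge\tau$ be the first time with $\|y(t_1)\|\le(M_1+1)a$. We have $\|x-y\|\le M_1a$ on $[\tau,t_1]$. This is trivial if $t_1=\tau$ and follows from Lemma 3.3 otherwise. Hence (3.10) applies at $t_1$, and
$$\|x(t)-y(t)\|\le(4M_1+3)a\qquad\forall t\ge\tau .$$
By Lemma 3.2, the undisturbed solution $\phi(\cdot,x_0,0)$ is within $3M_0a$ of $x$ on $[0,\tau]$ and within $3M_0a$ of $y$ on $[\tau,\infty)$. The assertion follows. ∎

**Theorem 3.5.** *Let $B$ have finite rank, and let Assumption 3.1 hold. There is $M>0$ with the following property. For every $\varepsilon>0$, there exist $M_\varepsilon>0$ and a continuous map $k:X\to U$ with $\|k(x)\|\le M_\varepsilon\chi(\|x\|)$ such that $\Sigma(k)$ is forward complete and, for all $x_0\in X$, $d\in L^\infty(\mathbb R_+,U)$, and $t\ge0$:*

1. $\|\phi(t,x_0,d)-\phi(t,x_0,0)\|\le\varepsilon\|d\|_\infty$;
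2. $\|\phi(t,x_0,0)\|\le M\|x_0\|$, *and* $\phi(t,x_0,0)\to0$ *as* $t\to\infty$;
3. $\|\phi(t+1,x_0,0)\|\le M_\varepsilon\chi(\|x_0\|_A)\,\|T_K(t)R(1,A_K)\|$ *if* $x_0\in D(A)$.

*In particular, $\Sigma(k)$ is strongly ISS. It is semi-uniformly ISS if $T_K$ is semi-uniformly stable, and polynomially ISS with parameter $\alpha$ if $T_K$ is polynomially stable with parameter $\alpha$.*

*Proof.* Statement 1 follows from Lemma 3.4 when $L$ is large. Statement 2 follows from Lemma 3.2 and strong stability.

To prove 3, let $x_0\in D(A)$, $\bar x:=\phi(\cdot,x_0,0)$, and $z:=\bar x(\tau)$. Applying (3.6) to $\bar x$ and $\bar x(\cdot+h)$, we obtain
$$\|T(h)z-z\|=\|\bar x(\tau+h)-\bar x(\tau)\|\le M_0\|\bar x(h)-x_0\| .$$
Since $k$ is continuous, $h^{-1}(\bar x(h)-x_0)\to Ax_0+Bk(x_0)$ as $h\downarrow0$. The vectors $z_h:=h^{-1}\int_0^hT(s)z\,\mathrm ds$ converge to $z$ and satisfy $Az_h=h^{-1}(T(h)z-z)$. Hence (3.3) gives
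$$\limsup_{h\downarrow0}\|z_h\|_A\le M_0(1+2\beta L)\chi(\|x_0\|_A).$$
Because $\tau\le1$,
$$\|\bar x(t+1)\|\le\|T(t)z\|\le\|T(t)R(1,A)\|\limsup_{h\downarrow0}\|z_h\|_A ,$$
which proves 3.

For strong ISS, take $\kappa(x_0,t):=\sup_{s\ge t}\|\phi(s,x_0,0)\|+e^{-t}\|x_0\|$. If $T_K$ is semi-uniformly stable, then 2 and 3 allow $\kappa(r,t):=\chi(r)\vartheta(t)$ with some $\vartheta\in\mathcal L$. In the polynomial case, $\vartheta$ can be taken to be a multiple of $(1+t)^{-1/\alpha}$. ∎

### 3.3 Dynamic feedback for strongly stabilizable systems

Assumption 3.1 can always be met after adding a stable linear filter, as in integral sliding mode control [19].

**Theorem 3.6.** *Let $X$ and $U$ be Banach spaces, let $B$ have finite rank $m$, and let $T_K$ be strongly stable for some $K\in\mathcal L(X,U)$. Then there is $E\in\mathcal L(X,\mathbb R^m)$ with the following property. For every $\varepsilon>0$, there is a continuous map $k:X\times\mathbb R^m\to U$, bounded on bounded sets, such that the system (1.1) with the controller*
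$$\dot\zeta=-\zeta+Ex,\qquad u=k(x,\zeta)$$
*is strongly ISS on $X\times\mathbb R^m$ with gain $\mu(r)=\varepsilon r$. If $T_K$ is semi-uniformly stable, or polynomially stable with parameter $\alpha$, then this closed loop is semi-uniformly ISS, or polynomially ISS with parameter $\alpha$, respectively.*

*Proof.* Let $b_1,\dots,b_m$ be a basis of $\operatorname{ran}(B)$. Since $D(A_K^*)$ separates the points of $X$, there are $c_i\in D(A_K^*)$ with $c_ib_l=\delta_{il}$. Define $Cx:=(c_ix)_{i=1}^m$ and $E:=C(A_K+I)$. On $X\times\mathbb R^m$, set
$$\tilde A(x,\zeta):=(A_Kx,\,Ex-\zeta),\qquad\tilde Bv:=(Bv,0),\qquad S(x,\zeta):=(x,\,Cx-\zeta).$$
Then $S^{-1}=S$ and $S\tilde A=(A_K\oplus(-I))S$. Thus $\tilde A$ generates the semigroup $S(T_K(t)\oplus e^{-t}I)S$, which inherits each of the three stability properties from $T_K$.

The pair $(\tilde A,\tilde B)$ satisfies Assumption 3.1 with zero linear feedback, the vectors $(b_i,0)$, and the functionals $(x,\zeta)\mapsto c_ix-\zeta_i$. Apply Theorem 3.5 to this pair, and add $Kx$ to the resulting feedback. ∎

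### 3.4 Static feedback for polynomially stabilizable systems

A polynomially stable generator may have no eigenvalues, and the same is true of its adjoint. We create an eigenvector of the adjoint by a rank-one feedback. Perturbations of polynomially stable semigroups are studied in [15]. Here the perturbation need not be small, and the vector $b$ is arbitrary.

**Lemma 3.7.** *Let $A$ generate a polynomially stable semigroup with parameter $\alpha$ on a Banach space $X$, and let $b\in X\setminus\{0\}$. Then there are $c,\ell\in X^*$ such that $cb=1$, $c(A-b\ell)=-c$ on $D(A)$, and $A-b\ell$ generates a polynomially stable semigroup with parameter $\alpha$.*

*Proof.* By Theorem 2.2, the closed right half-plane $\Pi$ lies in the resolvent set of $A$. Fix an integer $n>2\alpha+1$. Then
$$\|T(t)A^{-n}\|\le\|T(t/n)A^{-1}\|^n=O(t^{-n/\alpha}).$$
Choose $\psi\in X^*$ such that $c_0:=\psi A^{-n-1}$ satisfies $c_0b=1$, and put $g(\lambda):=c_0R(\lambda,A)b$. On $\Pi$, the function $\lambda g(\lambda)-1$ is the Laplace transform of the integrable function $\psi T(\cdot)A^{-n}b$. Hence $\lambda g(\lambda)\to1$ as $|\lambda|\to\infty$ in $\Pi$. Since $g$ is holomorphic near $\Pi$, it has finitely many zeros $z_1,\dots,z_N$ there, listed with multiplicity.

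We remove these zeros. If $z\in\Pi$ and $g(z)=0$, then the resolvent identity shows that $c':=c_0(I-(z+1)R(z,A))$ satisfies
$$c'b=1,\qquad c'R(\lambda,A)b=\frac{\lambda+1}{\lambda-z}\,g(\lambda).$$
Repeating this step, define
$$c:=c_0\prod_{j=1}^N\big(I-(z_j+1)R(z_j,A)\big),\qquad\ell:=c(A+I).$$
These functionals are real, because the list of zeros is invariant under complex conjugation. We have $cb=1$, and hence $c(A-b\ell)=-c$. Moreover, $\|\ell T(t)\|=O(t^{-n/\alpha})$, and
$$1+\ell R(\lambda,A)b=(\lambda+1)\,cR(\lambda,A)b=(\lambda+1)g(\lambda)\prod_{j=1}^N\frac{\lambda+1}{\lambda-z_j}\ne0\qquad\forall\lambda\in\Pi .$$

Let $\tilde T$ be the semigroup generated by $A-b\ell$. For $x\in X$, put $y(t):=\ell\tilde T(t)x$ and $p(t):=\ell T(t)b$. Then
$$\tilde T(t)x=T(t)x-\int_0^tT(t-s)b\,y(s)\,\mathrm ds,\qquad y+p*y=\ell T(\cdot)x. \tag{3.11}$$
Theorem 2.5 applies with $\nu:=1+1/\alpha$, since $n/\alpha>\nu+1$. Using $1+t\le(1+s)(1+t-s)$ for $0\le s\le t$, we obtain
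$$|y(t)|\le C_1(1+t)^{-\nu}\|x\|$$
with $C_1$ independent of $x$ and $t$. By (3.11), $\tilde T$ is bounded.

The graph norms of $A$ and $A-b\ell$ are equivalent, so $\|\tilde T(t)x\|_A\le C_2\|x\|_A$ for $x\in D(A)$. Finally,
$$\tilde T(2t)x=T(t)\tilde T(t)x-\int_t^{2t}T(2t-s)b\,y(s)\,\mathrm ds .$$
Both terms are bounded by a constant multiple of $(1+t)^{-1/\alpha}\|x\|_A$. Thus $\tilde T$ is polynomially stable with parameter $\alpha$. ∎

**Theorem 3.8.** *Let $X$ and $U$ be Banach spaces, and let $B$ have finite rank. Suppose that $A+BK_0$ generates a polynomially stable semigroup with parameter $\alpha$ for some $K_0\in\mathcal L(X,U)$. Then, for every $\varepsilon>0$, there is a continuous map $k:X\to U$, bounded on bounded sets, such that $\Sigma(k)$ is strongly ISS and polynomially ISS with parameter $\alpha$, and satisfies (1.2).*

*Proof.* Let $m$ be the rank of $B$, and set $A^{(0)}:=A+BK_0$. For $l=1,\dots,m$, choose a nonzero vector
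$$b_l'\in\operatorname{ran}(B)\cap\ker c_1\cap\dots\cap\ker c_{l-1},$$
and apply Lemma 3.7 to $A^{(l-1)}$ and $b'_l$. This gives $c_l$, $\ell_l$, and $A^{(l)}:=A^{(l-1)}-b_l'\ell_l$.

Since $c_ib_l'=0$ for $i<l$, each step preserves the identities obtained earlier. Therefore $c_iA^{(m)}=-c_i$ for all $i$. Also, $A^{(m)}=A_K$ for some $K\in\mathcal L(X,U)$, and $T_K$ is polynomially stable with parameter $\alpha$.

The matrix $(c_ib_l')$ is triangular with unit diagonal, so $\operatorname{ran}(B)$ has a basis $b_1,\dots,b_m$ with $c_ib_l=\delta_{il}$. Hence Assumption 3.1 holds, and Theorem 3.5 completes the proof. ∎

## 4 Limitation of uniformly continuous controllers

In this section, we show that the continuity in Section 3 cannot be improved to uniform continuity unless linear feedback is already sufficient. After specifying the class of controllers, we prove the characterization. We then apply it to conservative systems and to a weakly damped beam.

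### 4.1 Controller class

A *controller* $k$ assigns a value $k(t,y)\in U$ to each $t\ge0$ and each piecewise continuous function $y:[0,t]\to X$. If $y$ is defined on a longer interval, then $k(t,y)$ refers to its restriction to $[0,t]$. With a piecewise continuous measurement error $e$, the closed loop is
$$\dot x(t)=Ax(t)+B\big(k(t,x+e)+d(t)\big). \tag{4.1}$$
A solution is a continuous function $x$ such that $t\mapsto k(t,x+e)$ is locally integrable and (4.1) holds in the mild sense. Uniqueness is not required. We write $\|e\|_\infty:=\sup_t\|e(t)\|$.

**Definition 4.1.** A controller $k$ is

1. *uniformly continuous on the ball of radius $\rho$* if $k(\cdot,y)$ is measurable for every continuous $y$, $\sup_t\|k(t,0)\|<\infty$, and for each $\delta>0$ there is $\eta>0$ such that
$$\|y-\tilde y\|_{[0,t]}\le\eta\quad\Rightarrow\quad\|k(t,y)-k(t,\tilde y)\|\le\delta$$
for all $t\geq0$ and all continuous $y,\tilde y$ bounded by $\rho$ on $[0,t]$;
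2. *bounded* if $\sup\{\|k(t,y)\|:t\ge0,\ \|y\|_{[0,t]}\le\rho\}<\infty$ for all $\rho>0$;
3. *complete* if every solution of (4.1) on an interval $[0,t']$, $t'\ge0$, can be continued to $\mathbb R_+$ with $d=0$ and $e=0$ on $(t',\infty)$.

Every static feedback that is Lipschitz near the origin, in particular every $C^1$ feedback, has the first property for some $\rho$. A feedback that is Lipschitz on bounded sets has it for all $\rho$, also after composition with delays, sample-and-hold devices, or finite-dimensional stable linear filters. The second and third properties involve no continuity.

### 4.2 Characterization by admissibility

The disturbance that we construct acts in successive stages. Each stage adds a small perturbation to the state. This perturbation decays so slowly, compared with anything that a bounded input can produce in the remaining time, that it cannot be undone.

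**Lemma 4.2.** *Let $X$ be reflexive, let $T$ be strongly stable, and let $B$ be compact and not infinite-time $L^\infty$-admissible for $T$. For all $\rho,H,\eta>0$, there exist times $0=t_0<t_1<\dots<t_J$, an input $w$ with $\|w\|_\infty\le\eta$, and functionals $g_1,\dots,g_J\in X^*$ with the following properties.*

1. *The functions $z_j(t):=\int_{t_{j-1}}^tT(t-s)Bw(s)\,\mathrm ds$ satisfy $\|z_j\|\le\eta$ on $[t_{j-1},t_j]$ and $g_jz_j(t_j)\ge\eta/2$.*
2. *If $x$ solves $\dot x=Ax+Bv$ on $[0,t_J]$ with $\|v\|_\infty\le H$, and $|g_jx(t_j)|\ge\eta/2$ for all $j$, then $\|x(t_J)\|>\rho$.*

*Proof.* **Step 1.** We claim that for every $r>0$, there are $l>0$ and an input $w$ such that
$$\|w\|_\infty\le\eta,\qquad\sup_{0\le t\le l}\|\Phi_tw\|\le\eta,\qquad\|T(r)\Phi_lw\|\ge\frac\eta2. \tag{4.2}$$
The function $G(t):=\|\Phi_t\|_{L^\infty\to X}$ is nondecreasing and, by assumption, unbounded. Choose $l>0$ with $G(l+r)\ge\max\{1,4G(r)\}$. Then choose $w$ with $\|w\|_\infty\le\eta/G(l+r)$ and $\|\Phi_{l+r}w\|\ge3\eta/4$. The first two inequalities in (4.2) are immediate. The third follows from
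$$\Phi_{l+r}w=T(r)\Phi_lw+\Phi_r\big(w(l+\cdot)\big),$$
because the last term has norm at most $\eta/4$.

**Step 2.** We construct the stages backward in time. Set $a_0:=0$, and suppose that $a_{n-1}$ has been defined. By strong stability, $T(t)\to0$ uniformly on compact sets. Lemma 2.4 therefore gives $r_n\ge n$ such that
$$\|T(r_n)\Phi_{a_{n-1}}v\|\le\frac\eta4\qquad\text{whenever }\|v\|_\infty\le H. \tag{4.3}$$
Step 1 with $r=r_n+a_{n-1}$ gives $l_n$ and $w_n$. Choose $\psi_n\in X^*$ of norm one with
$$\psi_nT(r_n+a_{n-1})\Phi_{l_n}w_n\ge\frac\eta2,$$
and put $a_n:=a_{n-1}+l_n$.

**Step 3.** The sets
$$F_J:=\big\{\xi\in X:\|\xi\|\le\rho,\ |\psi_nT(r_n)\xi|\ge\eta/4\ \text{ for }n=1,\dots,J\big\}$$
decrease with $J$ and are weakly compact by reflexivity. Their intersection is empty, because $T(r_n)\xi\to0$ for every $\xi$. Hence $F_J=\emptyset$ for some $J$.

Set $t_j:=a_J-a_{J-j}$. For $j=1,\dots,J$ and $n:=J+1-j$, we then have $t_j-t_{j-1}=l_n$ and $t_J-t_j=a_{n-1}$. Define
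$$w:=w_n(\cdot-t_{j-1})\ \text{ on }(t_{j-1},t_j],\qquad g_j:=\psi_nT(r_n+a_{n-1}).$$
Property 1 holds by construction. If $x$ is as in property 2, then
$$\psi_nT(r_n)x(t_J)=g_jx(t_j)+\psi_nT(r_n)\Phi_{a_{n-1}}\big(v(t_j+\cdot)\big).$$
By (4.3), the modulus of this expression is at least $\eta/4$ for every $n\le J$. Since $F_J$ is empty, $\|x(t_J)\|>\rho$. ∎

**Theorem 4.3.** *Let $X$ be a reflexive Banach space, let $U$ be a Banach space, let $B\in\mathcal L(U,X)$ be compact, and let $K\in\mathcal L(X,U)$ be such that $T_K$ is strongly stable. Then the following statements are equivalent.*

1. *$B$ is infinite-time $L^\infty$-admissible for $T_K$.*
2. *There are $\rho,\delta>0$ and a controller, uniformly continuous on the ball of radius $\rho$, such that all solutions of (4.1) with $x(0)=0$, $\|d\|_\infty\le\delta$, and $e=0$ satisfy $\|x(t)\|<\rho$.*
3. *There are $\rho,\delta>0$ and a bounded complete controller such that all solutions of (4.1) with $x(0)=0$, $\|d\|_\infty\le\delta$, and $\|e\|_\infty\le\delta$ satisfy $\|x(t)\|<\rho$.*

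*Moreover, suppose that 1 fails and that $k$ is uniformly continuous on every ball. Then, for all $x_0\in X$ and $\delta>0$, there is a disturbance with $\|d\|_\infty\le\delta$ and $d(t)\to0$ for which (4.1), with $e=0$, has an unbounded solution starting at $x_0$.*

*Proof.* [1 ⇒ 2 and 1 ⇒ 3] Take $k(t,y):=Ky(t)$. The closed loop is $\dot x=A_Kx+B(d+Ke)$, so both statements follow from admissibility.

[2 ⇒ 1] Suppose that 1 fails, and let $k$ be uniformly continuous on the ball of radius $\rho$. We prove the following claim, in which $e=0$.

> Every solution on $[0,t']$, $t'\geq0$, with $\|x\|_{[0,t']}<\rho$ can be continued, using a disturbance of any prescribed size $\delta>0$, until it reaches the sphere of radius $\rho$.

Let $\pi$ be the radial retraction onto the closed ball of radius $\rho$, which is $2$-Lipschitz. Put
$$\tilde k(t,y):=k(t,\pi\circ y)-K\pi(y(t)).$$
As long as the state remains in the ball, (4.1) is equivalent to
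$$\dot x=A_Kx+B\big(\tilde k(t,x)+d\big). \tag{4.4}$$
Uniform continuity, applied along the segment from $0$ to $\pi\circ y$, shows that $\|\tilde k(t,y)\|\le H_0$ for some $H_0$, all $t$, and all continuous $y$. Choose $\eta\in(0,\delta/2]$ such that, for continuous $y$ and $\tilde y$,
$$\|y-\tilde y\|_{[0,t]}\le\eta\quad\Rightarrow\quad\|\tilde k(t,y)-\tilde k(t,\tilde y)\|\le\delta/2 .$$
Apply Lemma 4.2 to $T_K$ with $H:=H_0+\delta$, and translate time so that $t_0=t'$. Extend each $z_j$ by zero to the left of $t_{j-1}$.

Suppose that a solution $x$ of (4.4) has been constructed on $[0,t_{j-1}]$. By Lemma 2.4, it has a continuation $x^0$ to $[0,t_j]$ with zero disturbance on $(t_{j-1},t_j]$. Since $g_jz_j(t_j)\ge\eta/2$, there is a sign $\epsilon\in\{-1,1\}$ for which $x:=x^0+\epsilon z_j$ satisfies $|g_jx(t_j)|\ge\eta/2$. On $(t_{j-1},t_j]$, this function solves (4.4) with
$$d(t):=\tilde k(t,x^0)-\tilde k(t,x)+\epsilon w(t),\qquad\|d(t)\|\le\frac\delta2+\eta\le\delta .$$
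After $J$ steps, Lemma 4.2 gives $\|x(t_J)\|>\rho$. Stopping at the first time when $\|x(t)\|=\rho$ proves the claim. With $t'=0$ and $x(0)=0$, the claim shows that 2 fails.

If $k$ is uniformly continuous on every ball, then we apply the claim repeatedly, with radii $\|x_0\|+n$ and disturbance sizes $\delta/n$ for $n=1,2,\dots$. This gives an unbounded solution on an interval $[0,t_\infty)$. If $t_\infty<\infty$, we extend $d$ by zero. The last assertion of the theorem follows.

[3 ⇒ 1] Suppose that 3 holds and that 1 fails. Each solution considered in 3 solves $\dot x=A_Kx+Bv$ with $v=k(t,x+e)+d-Kx$. Since $\|x+e\|\le\rho+\delta$ and the controller is bounded, there is $H$ such that $\|v\|_\infty\le H$ for all these solutions. Apply Lemma 4.2 to $T_K$ with this $H$ and $\eta:=\delta/(1+\|K\|)$, and extend each $z_j$ by zero as before.

Start from $x(0)=0$ and $e(0)=0$. Given a solution on $[0,t_{j-1}]$, completeness provides a continuation $x^0$ with $d=0$ and $e=0$ on $(t_{j-1},t_j]$. Choose the sign $\epsilon$ as above, and on $(t_{j-1},t_j]$ define
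$$x:=x^0+\epsilon z_j,\qquad e:=-\epsilon z_j,\qquad d:=\epsilon(w+Kz_j).$$
The controller receives the same measurements as it does along $x^0$, and hence produces the same control. Since $\dot z_j=Az_j+B(w+Kz_j)$, the function $x$ solves (4.1). Both $d$ and $e$ are bounded by $\delta$. After $J$ steps, $\|x(t_J)\|>\rho$, which contradicts 3. ∎

Statement 2 does not involve $K$. Therefore, under the assumptions of the theorem, either all strongly stabilizing bounded linear feedbacks give strong ISS or none does. In the same way, the admissibility criterion for diagonalizable systems in [20, Section 4.3] decides whether any uniformly continuous controller can succeed for those systems.

The reflexivity assumption cannot simply be omitted.

**Example 4.4.** Let $X$ be the space $c_0$ of null sequences, let $U=\mathbb R$ and $\lambda_n:=2^{-n}$, and consider
$$\dot x_n=\lambda_n\Big(\sum_{j=1}^\infty\lambda_jx_j-x_n+u+d\Big),\qquad n\ge1 .$$
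The matrix of the bounded operator $A$ has nonnegative off-diagonal entries and zero row sums. Hence $T$ is positive and contractive on $c_0$. On $\ell^2$, the operator $A$ is self-adjoint, nonpositive, and injective. Thus $T$ is strongly stable on $\ell^2$, and by density on $c_0$.

For $x(0)=0$, $u=0$, and $d\equiv1$, each $x_n$ is nondecreasing. If $x$ were bounded, then the limits $\xi_n$ would satisfy $\xi_n=\sum_j\lambda_j\xi_j+1$ for all $n$. This is impossible because $\sum_n\lambda_n=1$. Hence statement 1 fails for $K=0$.

Statement 2 holds nevertheless. The linear feedback $u=-\sum_j\lambda_jx_j$ gives $\dot x_n=\lambda_n(d-x_n)$, so $\|x(t)\|\le\|d\|_\infty$ when $x(0)=0$.

### 4.3 Conservative and weakly damped systems

**Corollary 4.5.** *Let $A$ be a skew-adjoint operator with compact resolvent on an infinite-dimensional Hilbert space $X$, and let $B\in\mathcal L(\mathbb R^m,X)$. Suppose that no eigenvector of $A$ lies in $\ker B^*$. Then the following statements hold.*

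1. *For every $\varepsilon>0$, some continuous static feedback makes (1.1) strongly and semi-uniformly ISS with gain $\mu(r)=\varepsilon r$.*
2. *Statements 2 and 3 of Theorem 4.3 are false. In particular, $\Sigma(k)$ is not UGS for any $k:X\to\mathbb R^m$ that is uniformly continuous near the origin.*

*Proof.* To verify Assumption 3.1, we may restrict $B$ to $(\ker B)^\perp$ and thus assume that it is injective. The matrix $P:=B^*(I+A)^{-1}B$ satisfies
$$\operatorname{Re}\langle Pv,v\rangle=\|(I+A)^{-1}Bv\|^2>0\qquad\forall v\neq0 .$$
Hence $P$ is invertible, and $P^{-1}$ also has positive definite real part. Define
$$K:=-P^{-1}B^*,\qquad C:=P^{-1}B^*(I+A)^{-1}.$$
Then $CB=I$ and $CA_K=-C$. The operator $A_K$ is dissipative and has compact resolvent. An eigenvector of $A_K$ for an imaginary eigenvalue would lie in $\ker B^*$ and would therefore be an eigenvector of $A$, which is excluded. By Theorem 2.2, $T_K$ is semi-uniformly stable. Thus Assumption 3.1 holds, and Theorem 3.5 gives 1.

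Let $(\varphi_n)$ be an orthonormal sequence with $A\varphi_n=i\omega_n\varphi_n$. Then
$$\varphi_n=-R(i\omega_n,A_K)BK\varphi_n,\qquad K\varphi_n\to0 .$$
Hence (2.1) fails for $A_K$, and $B$ is not infinite-time $L^\infty$-admissible for $T_K$. Theorem 4.3 gives 2. ∎

We finally return to the beam considered in [20, Section 4.2].

**Example 4.6.** Let $b\in L^2(0,1)\setminus\{0\}$ and $h(\zeta):=1-\zeta$. Consider
$$z_{tt}+z_{\zeta\zeta\zeta\zeta}+h(\zeta)\int_0^1h(r)z_t(r,t)\,\mathrm dr=b(\zeta)\big(u(t)+d(t)\big),\qquad0<\zeta<1,$$
with $z=z_{\zeta\zeta}=0$ at both ends. On the energy space, $A=A_1-HH^*$, where $A_1$ is the skew-adjoint generator of the undamped beam, $Hv=(0,hv)$, and $Bv=(0,bv)$.

The semigroup is polynomially stable with parameter $1$ by [3]. It is shown in [20] that the system with $u=0$ is polynomially ISS if $b\in H^2(0,1)\cap H^1_0(0,1)$. By Theorem 3.8, a continuous static feedback achieves polynomial ISS with parameter $1$ without any smoothness assumption on $b$.

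We next estimate the resolvent. Let $\omega_n:=n^2\pi^2$ and $b_n:=\int_0^1b(\zeta)\sin(n\pi\zeta)\,\mathrm d\zeta$. The vector
$$\varphi_n:=\big((i\omega_n)^{-1}\sin(n\pi\,\cdot),\ \sin(n\pi\,\cdot)\big)$$
is a unit eigenvector of $A_1$, with $B^*\varphi_n=b_n$ and $H^*\varphi_n=1/(n\pi)$. Put $\xi:=R(i\omega_n,A)B1$ and $y:=H^*\xi$, so that
$$(i\omega_n-A_1)\xi=B1-Hy .$$
Taking the inner product with $\varphi_n$ gives $|y|=n\pi|b_n|$. The other eigenvalues of $A_1$ are at distance at least $n$ from $i\omega_n$. Hence the component of $\xi$ orthogonal to $\varphi_n$ has norm at most $(\|B\|+\|H\|\,|y|)/n$. It follows that
$$|y|\le\frac{\|\xi\|}{n\pi}+\frac{\|H\|\,(\|B\|+\|H\|\,|y|)}{n},$$
and, for large $n$,
$$\|R(i\omega_n,A)B\|\ge\frac{\pi^2}{2}n^2|b_n|-\pi\|H\|\,\|B\| .$$

Thus (2.1) fails unless $b_n=O(n^{-2})$. For example, it fails for the uniform load $b\equiv1$, for which $b_n=2/(n\pi)$ when $n$ is odd. In this case, Theorem 4.3 shows that every controller that is uniformly continuous on all balls admits an arbitrarily small disturbance, tending to zero, that produces a solution with unbounded energy.

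## 5 Conclusion

For finite-rank input operators, strong, semi-uniform, and polynomial stabilizability each imply the corresponding input-to-state stabilizability with respect to actuator disturbances. The controller is continuous, the gain is arbitrarily small, and a static feedback suffices in the polynomial case. For strongly stabilizable systems with compact input operators on reflexive spaces, infinite-time $L^\infty$-admissibility is exactly the condition under which a uniformly continuous controller can succeed. It is also exactly the condition under which a bounded complete controller can tolerate both disturbances and measurement errors. When admissibility fails in this setting, our feedback is therefore sensitive to measurement errors, as is every other bounded complete controller.

We have not determined whether the filter in Theorem 3.6 can always be removed. The construction of continuous feedback for compact input operators of infinite rank, and the case of unbounded input operators, also remain open.
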